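# A Short Proof of the Approximation Schemes for the Weighted Traveling Repairman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sitters proved that the weighted traveling repairman problem has a polynomial time approximation scheme on trees, on planar graphs, and in the Euclidean plane. We give one short proof for all three cases, with arbitrary nonnegative vertex weights. The algorithm starts from a trivial tour and repeatedly turns a tour of value $A$ into one of value at most $\mathrm{OPT}+O(\epsilon)A$. It has a single dynamic program, and it needs no constant factor approximation, no rounding of vertex weights, and no quadtrees or portals. Planarity enters only through two standard results from the theory of the traveling salesman problem: the subset spanner and the contraction decomposition. The same iteration gives a short proof of Sitters's scheme for $1|prec|\sum w_jC_j$ with interval order precedence constraints.

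**Key words.** traveling repairman, minimum latency, approximation schemes, planar graphs, interval orders

**AMS subject classifications.** 68W25, 90C27, 90B35

## 1. Introduction

In the weighted traveling repairman problem (TRP), also called the minimum latency problem, a server leaves an origin $r$ and moves at unit speed until it has visited a given set of points. Each point $v$ has a weight $w_v$, and its *completion time* $C(v)$ is the moment of the first visit. The route should minimize $\sum_v w_vC(v)$.

The problem is NP-hard already on edge-weighted trees [13]. For general metrics, constant factor approximations are known [6, 9], also with vertex weights [1]. Arora and Karakostas [4] found quasi-polynomial time approximation schemes for unit weights on trees and in the Euclidean plane. Sitters reduced the running time to polynomial [14]. He later obtained a polynomial time approximation scheme (PTAS) for arbitrary weights on trees, on planar graphs, and in the plane [15]. Building on his decomposition, Skachkov and Dorn [16] recently gave an efficient PTAS for Euclidean space of any fixed dimension.

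The proof in [15] first runs a constant factor approximation and uses the resulting tour to split the input into *bounded* instances. It then rounds the weights and treats each of the three metrics by its own dynamic program. The Euclidean program adapts Arora's scheme for the traveling salesman problem (TSP) [2]. The planar one adapts the separator hierarchy of [3] and uses Klein's subset spanner [11]. The proof in [16] also relies on a constant factor approximation and on Arora's scheme.

Here we prove Sitters's theorem (Theorem 2.2) with three simplifications.

First, the constant factor approximation is unnecessary. Applied to *any* tour of value $A$, the decomposition yields a tour of value at most $\mathrm{OPT}+O(\epsilon)A$, and its subproblems are no harder when $A$ is large. We may therefore start from a trivial tour and repeat.

Second, only one metric needs an algorithm. Trees are planar. A point set in the plane becomes a planar graph with the same distances when we draw all segments between the points and give the crossings weight zero.

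Third, a bounded planar instance reduces to a graph of constant treewidth. One inequality accounts for both the contraction of edges and the rounding of lengths. The dynamic program then makes no use of an embedding, and the vertex weights occur only in its objective.

We quote the subset spanner theorem [11], which [15] also uses, the planar contraction decomposition [10, 12], and the fact that tree decompositions of constant width can be computed [7]. None of these concerns completion times, and none is needed for trees. Everything else is proved below. We claim no improvement in running time. In particular, our treewidth bound is exponential in $1/\epsilon^2$, and the scheme of [16] is asymptotically faster in the Euclidean case.

**Origin of the ideas.** Several ingredients are due to Sitters [15]: the shifted partition by completion times, the truncation of an optimal tour, the reduction to constantly many segments, and the use of a subset spanner to make contraction affordable. Segments go back to [4], and a discrete shift like ours appears in [16]. The sequence of spanner, contraction, and dynamic program is Klein's framework [12]. Feeding an approximation algorithm its own output is familiar from other problems; see the spanner bootstrapping of [5] and the related boosting theorem of [17]. Borradaile and Eppstein [8] approached the Euclidean TSP through plane graphs with added vertices. Our contribution is to show that these last two ideas remove much of the machinery from the TRP proof.

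**Outline.** Section 2.1 reduces the TRP to bounded instances. Sections 2.2 and 2.3 solve these on planar graphs and trees, and section 2.4 deduces the Euclidean case. Section 3 treats the scheduling problem.

## 2. The traveling repairman problem

**Definition 2.1.** *An instance of the weighted TRP consists of a connected undirected graph $G$ with integer edge lengths $\ell(e)\ge0$, an origin $r$, and integer vertex weights $w_v\ge0$. A solution is a walk from $r$ that visits every vertex. Its value is $\sum_v w_vC(v)$, where $C(v)$ is the length of the walk up to its first visit to $v$. In the Euclidean version, the vertices are points in the plane with rational coordinates, and the walk moves between them along straight lines. All numbers are encoded in binary.*

**Theorem 2.2** (Sitters [15]). *The weighted TRP has a deterministic PTAS on planar graphs, on trees, and in the Euclidean plane.*

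Our algorithm takes time $f(\epsilon)N^{O(1/\epsilon^3)}$ on inputs of length $N$, for some function $f$. We work with graphs until section 2.4.

By contracting edges of length zero and adding up the weights of their ends, we may assume that all lengths are positive. Vertices of weight zero can be visited last at no cost. Call the vertices of positive weight other than $r$ *clients*. Let $V$ be the set of clients, and assume $n=|V|\ge1$. Note that $C(v)\ge1$ for every client.

A *tour for* $U\subseteq V$ is a closed walk from $r$ that visits $U$. Its value is $\sum_{v\in U}w_vC(v)$. Let $\mathrm{OPT}(U)$ be the minimum value, let $\mathrm{OPT}=\mathrm{OPT}(V)$, and write $w(U)=\sum_{v\in U}w_v$. Throughout, $1/\epsilon$ is an integer that is at least $50$, and

$$k=1/\epsilon^2,\qquad \delta=2^k .$$

It suffices to reach the ratio $1+O(\epsilon)$. The notation $O_\epsilon(\cdot)$ hides factors that depend only on $\epsilon$.

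### 2.1. A decomposition theorem

In this section $G$ need not be planar.

**Definition 2.3.** *A* bounded instance *is a pair $(U,L)$, with $\emptyset\ne U\subseteq V$ and $L>0$, such that some walk from $r$ of length at most $\delta L$ visits $U$. A tour for $U$ is* good *if its length is at most $7\delta L/\epsilon$ and its value is at most*

$$(1+5\epsilon)\,\mathrm{OPT}(U)+5L\,w(U).$$

Suppose for now that good tours can be found. The following algorithm receives any tour $\sigma$ for $V$, with completion times $C(v)$.

**Algorithm IMPROVE:**

1. **Shift:** For $s\in\{0,\dots,k-1\}$, let $\lambda_s(v)$ be the largest number $2^j\le C(v)$ with $j\in\mathbb Z$ and $j\equiv s \pmod k$. Choose the $s$ that minimizes $\sum_{v\in V}w_v\lambda_s(v)$.
2. **Partition:** Let $L_1<L_2<\cdots$ be the values taken by $\lambda_s$, and let $V_i=\{v\in V\mid\lambda_s(v)=L_i\}$.
3. **Solve and concatenate:** Find a good tour $\sigma_i$ for each $(V_i,L_i)$, and return $\sigma_1\sigma_2\cdots$.

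Each pair $(V_i,L_i)$ is bounded, because $\sigma$ visits all of $V_i$ before time $\delta L_i$.

**Lemma 2.4.** *If $\sigma$ has value $A$, then IMPROVE returns a tour of value at most $\mathrm{OPT}+25\epsilon A$.*

*Proof.* The numbers $\lambda_0(v),\dots,\lambda_{k-1}(v)$ are distinct powers of two, none larger than $C(v)$. Their sum is thus at most $2C(v)$, and the choice of $s$ gives

$$\sum_i L_i\,w(V_i)\le 2A/k=2\epsilon^2A. \tag{2.1}$$

Since $L_{j+1}\ge\delta L_j$, the tours that precede $\sigma_i$ have total length at most

$$\sum_{j<i}\frac{7\delta L_j}{\epsilon}\le\frac{7L_i}{\epsilon}\left(1+\frac1\delta+\frac1{\delta^2}+\cdots\right)\le\frac{8L_i}{\epsilon}.$$

An optimal tour for $V$ is also a tour for each $V_i$, so $\sum_i\mathrm{OPT}(V_i)\le\mathrm{OPT}\le A$. By (2.1), the new value is at most

$$\sum_i\Big[(1+5\epsilon)\mathrm{OPT}(V_i)+(5+8/\epsilon)L_i\,w(V_i)\Big]\le \mathrm{OPT}+5\epsilon A+\frac{10}{\epsilon}\cdot2\epsilon^2A. \qquad\blacksquare$$

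**Theorem 2.5.** *If good tours for the bounded instances in $G$ can be found in polynomial time, then so can a tour for $V$ of value at most $(1+51\epsilon)\mathrm{OPT}$.*

*Proof.* Visit the clients along shortest paths in order of their distance $d(r,v)$ from the origin, and return to $r$ after each. Then $C(v)\le2n\,d(r,v)$, so this tour has value at most $2n\,\mathrm{OPT}$. Apply IMPROVE $j=\lceil\log_2(2n/\epsilon)\rceil$ times. By Lemma 2.4 and $25\epsilon\le1/2$, the final value is at most

$$\frac{\mathrm{OPT}}{1-25\epsilon}+2^{-j}\cdot2n\,\mathrm{OPT}\le(1+51\epsilon)\mathrm{OPT}.$$

At most $nj$ good tours are computed. No intermediate value exceeds $2n\,\mathrm{OPT}$, so all the numbers $L_i$ have polynomial size. ∎

### 2.2. Reducing the subproblems

From now on $G$ is planar. We use the following two results.

**Theorem 2.6** (Klein [11]). *Given a connected planar graph $G$ with edge lengths, a vertex set $S$, and $0<\epsilon<1$, one can find in polynomial time a connected subgraph $H$ containing $S$ such that $d_H(u,v)\le(1+\epsilon)d_G(u,v)$ for all $u,v\in S$, and the total length of $H$ is $O(1/\epsilon^4)$ times that of a minimum Steiner tree for $S$.*

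**Theorem 2.7** (Klein [12]; Demaine, Hajiaghayi, and Mohar [10]). *Given a planar graph and an integer $q\ge2$, one can partition its edges in polynomial time into $q$ sets such that contracting any one set leaves a graph of treewidth $O(q)$.*

We also need a familiar observation about walks.

**Lemma 2.8.** *Any walk can be changed in polynomial time into a walk with the same start, end, and vertex set that uses each edge at most twice, and no more often than before.*

*Proof.* An edge that is used three times is traversed twice in the same direction, say from $x$ to $y$. The walk then has the form $P\,(xy)\,Q\,(xy)\,R$. Replace it by $P\,Q^{-1}R$, where $Q^{-1}$ is $Q$ reversed, and repeat. ∎

Fix a bounded instance $(U,L)$ and put $T=\delta L$. Define deadlines

$$t_h=(1+\epsilon)^{h-1}L,\qquad h=1,\dots,\kappa,$$

where $\kappa$ is the first index with $t_\kappa\ge2T/\epsilon$. Then $t_\kappa\le3T/\epsilon$ and $\kappa=O(1/\epsilon^3)$.

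Let $H$ be the subgraph given by Theorem 2.6 for $S=U\cup\{r\}$, and let $m$ be its number of edges. Since the instance is bounded, $\ell(H)=O(T/\epsilon^4)$. Apply Theorem 2.7 to $H$ with $q=1+\lceil\kappa\,\ell(H)/L\rceil=O_\epsilon(1)$, and let $Z$ be the set of least total length. Then $\ell(Z)\le L/\kappa$, and $H/Z$ has treewidth $O_\epsilon(1)$. We keep loops and parallel edges in $H/Z$. A walk in $H/Z$ is said to visit a vertex of $H$ if it visits the image of that vertex.

Set $\ell'(e)=0$ for $e\in Z$. For the other edges of $H$, obtain $\ell'(e)$ by rounding $\ell(e)$ down to a multiple of $L/(\kappa m)$. Then $\ell'\le\ell$ and

$$\sum_{e\in E(H)}\big(\ell(e)-\ell'(e)\big)\le 2L/\kappa. \tag{2.2}$$

**Definition 2.9.** *A* plan *is a walk in $H/Z$ that starts at $r$, visits $U$, and is divided into consecutive, possibly empty segments $P_1,\dots,P_\kappa$ such that, for every $h$,*

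(i) *$P_h$ uses each edge at most twice, and*

(ii) *$\ell'(P_1)+\dots+\ell'(P_h)\le t_h$.*

*Its value is $\sum_{v\in U}w_vt_{h(v)}$, where $P_{h(v)}$ is the first segment that visits $v$.*

The next two lemmas show that a plan of minimum value yields a good tour.

**Lemma 2.10.** *There is a plan of value at most $(1+5\epsilon)\mathrm{OPT}(U)+L\,w(U)$.*

*Proof.* Let $C^*$ be the completion times in an optimal tour for $U$. List the clients of $U$ with $C^*(v)\le T/\epsilon$ in their optimal order. Continue the list with $r$, followed by the remaining clients of $U$ in the order in which they occur on a walk from $r$ of length at most $T$.

Follow the list along shortest paths of $G$. Each client of the first group is reached by time $C^*(v)$. All of $U$ lies within distance $T$ of $r$, so the list is finished by time $T/\epsilon+2T=(1+2\epsilon)T/\epsilon$. Hence every $v\in U$ is reached by time $(1+2\epsilon)C^*(v)$. Using shortest paths of $H$ instead, we obtain a walk $P$ of length at most $2T/\epsilon\le t_\kappa$ that reaches $v$ at a time

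$$c(v)\le(1+\epsilon)(1+2\epsilon)C^*(v).$$

Cut $P$ so that $P_1\cdots P_h$ is its longest prefix of length at most $t_h$. Contract $Z$ and apply Lemma 2.8 to each segment. Since $\ell'\le\ell$, the result is a plan. If $t_h$ is the first deadline that is at least $c(v)$, then $h(v)\le h$ and

$$t_h\le L+(1+\epsilon)c(v)\le L+(1+5\epsilon)C^*(v). \qquad\blacksquare$$

**Lemma 2.11.** *A plan of value $B$ can be turned in polynomial time into a tour for $U$ of length at most $7T/\epsilon$ and value at most $B+4L\,w(U)$.*

*Proof.* Each vertex of $H/Z$ stands for a set of vertices connected by edges of $Z$. For $h=1,\dots,\kappa$, we can therefore insert edges of $Z$ into $P_h$ to get a walk $Q_h$ in $H$ through all vertices whose image lies on $P_h$. We start $Q_1$ at $r$ and each later walk where the previous one ends. Now apply Lemma 2.8 to each $Q_h$.

Since $\ell'$ vanishes on $Z$, we have $\ell'(Q_h)\le\ell'(P_h)$. Since $Q_h$ uses each edge at most twice, (2.2) gives

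$$\ell(Q_h)\le\ell'(P_h)+4L/\kappa .$$

So $Q_1\cdots Q_h$ has length at most $t_h+4L$, and each client $v\in U$ is reached by time $t_{h(v)}+4L$. Retracing the whole walk closes it to a tour of length at most $2(t_\kappa+4L)\le7T/\epsilon$. ∎

### 2.3. TRP on planar graphs and trees

It remains to find the best plan. The dynamic program is the usual one for the TSP on graphs of bounded treewidth. We run it for $\kappa$ walks at once and record their lengths.

**Lemma 2.12.** *A plan of minimum value can be found with $O_\epsilon(m^{O(\kappa)})$ arithmetic operations.*

*Proof.* Let $a_0$ be the image of $r$, and try all choices for the last vertices $a_1,\dots,a_\kappa$ of the segments. For each client in $U$, add a loop of length zero at its image. We think of traversing this loop as serving the client. Let $E$ be the resulting edge set. For $X\subseteq E$, let $\partial X$ consist of $a_0,\dots,a_\kappa$ and all vertices incident with both $X$ and $E\setminus X$.

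*Splitting the edges.* Compute a rooted tree decomposition of $H/Z$ of width $O_\epsilon(1)$. For constant width this takes linear time [7]. For each edge of $E$, attach a new leaf, with the ends of the edge as its bag, to a bag containing those ends. Duplicate bags until every node has at most two children.

If $X$ is the set of edges below a node, then any vertex incident with both $X$ and $E\setminus X$ is in the bag of that node. Thus $E$ can be split recursively in two, down to single edges, so that every part $X$ has $|\partial X|=O_\epsilon(1)$.

*The table.* A *partial plan on $X$* is a tuple $(F_1,\dots,F_\kappa)$ of multisets of edges from $X$, with multiplicities at most two, such that

(a) every client loop in $X$ belongs to some $F_h$;

(b) $\ell'(F_h)\le t_\kappa$ for all $h$;

(c) for all $h$, every vertex of odd degree in $F_h$ lies in $\partial X$, and every component of $F_h$ meets $\partial X$.

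Isolated vertices do not count as components. The loop of a client $v$ costs $w_vt_h$ for the first $F_h$ that contains it, and the *value* of the partial plan is the total cost of the client loops in $X$. Its *signature* records three items for each $h$: the length $\ell'(F_h)$, the set of vertices of odd degree, and the subsets of $\partial X$ in which the components meet $\partial X$.

Each length is a multiple of $L/(\kappa m)$ and at most $3\delta L/\epsilon$. Hence there are $O_\epsilon(m^\kappa)$ signatures. For every part $X$ and every attainable signature, we store a partial plan of least value. For a single edge this is done by enumeration.

*Combining two parts.* Let $X$ be split into $Y$ and $Y'$. A vertex that is incident with $Y$ but is not in $\partial Y$ has all its edges in $Y$ and is not in $\partial X$. The same holds for $Y'$. It follows that a partial plan on $X$ restricts to partial plans on $Y$ and $Y'$.

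It also follows that the signatures of partial plans on $Y$ and $Y'$ determine whether their union is a partial plan on $X$, and if so, its signature. Indeed, lengths add, the odd sets combine by symmetric difference, and two components touch exactly when their recorded subsets intersect. Values add as well. So the table for $X$ is obtained by trying all pairs of entries for $Y$ and $Y'$.

*The answer.* By Euler's theorem, $F_h$ is the edge multiset of a walk from $a_{h-1}$ to $a_h$ if and only if its odd set is $\{a_{h-1}\}\triangle\{a_h\}$ and each of its components contains $a_h$. This condition and Definition 2.9(ii) can be read from the signature.

Among the entries for $E$ that satisfy both conditions for all $h$, take one of least value. Deleting its client loops gives a plan of no larger value. Conversely, any plan with the chosen ends gives a partial plan on $E$ that satisfies both conditions and has the same value: add the loop of each $v$ to segment $h(v)$. The best result over all choices of $a_1,\dots,a_\kappa$ is therefore optimal. ∎

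Lemmas 2.10–2.12 produce a good tour for every bounded instance. By Theorem 2.5, this proves Theorem 2.2 for planar graphs, and hence for trees. The stated running time follows from $\kappa=O(1/\epsilon^3)$.

For trees, Theorems 2.6 and 2.7 can be skipped by taking $H=G$ and $Z=\emptyset$.

### 2.4. Euclidean TRP

Scale the coordinates to integers and merge coinciding points, so that distinct input points are at distance at least $1$. Draw the segment between every two input points, the origin included. Place a vertex at each input point and at each point where two nonparallel segments meet. Join vertices that are consecutive on a segment by an edge. This gives a planar graph whose vertices have rational coordinates and whose number of edges $M$ is polynomial.

Give the new vertices weight zero. Give an edge of Euclidean length $x$ the integer length $\lceil Mx/\epsilon\rceil$, which can be computed exactly because $x^2$ is rational. The segment between distinct input points $u$ and $v$ is a path of at most $M$ edges, so their graph distance satisfies

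$$\|u-v\|\le\frac{\epsilon}{M}\,d(u,v)\le\|u-v\|+\epsilon\le(1+\epsilon)\|u-v\|.$$

Up to the scale $\epsilon/M$, the value of every ordering of the input points is thus preserved within a factor $1+\epsilon$. Take an $\alpha$-approximate solution in the planar graph and visit the input points in the order of their first appearance. This is a $(1+\epsilon)\alpha$-approximate Euclidean solution, and the proof of Theorem 2.2 is complete. ∎

## 3. Single machine scheduling under precedence constraints

In the problem $1|prec|\sum w_jC_j$, a set $J$ of jobs with integer processing times $p_j\ge0$ and weights $w_j\ge0$ must be sequenced on one machine. The sequence has to respect a partial order $\prec$, and the objective is $\sum_jw_jC_j$. We assume that $\prec$ is an *interval order*: there are intervals $[x_j,y_j]$ such that $j\prec j'$ if and only if $y_j<x_{j'}$.

Such intervals are easy to compute, because the predecessor sets of an interval order are nested. Let $x_j$ be the number of predecessors of $j$. Let $y_j=\min\{x_{j'}-1\mid j\prec j'\}$, or $y_j=|J|$ if $j$ has no successor.

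**Theorem 3.1** (Sitters [15]). *The problem $1|prec|\sum w_jC_j$ has a deterministic PTAS for interval orders.*

### 3.1. The decomposition

Repeatedly remove any job that has processing time zero and no predecessor, since it can be done at time zero. Afterward $C_j\ge1$ in every schedule for $J$. Hence every schedule without idle time has value at most $p(J)\,\mathrm{OPT}$, where $p(J)$ is the total processing time.

Replace tours for $U$ by schedules for $U\subseteq J$ without idle time. These have length $p(U)$. Call $(U,L)$ bounded if $p(U)\le\delta L$, and define good schedules as in Definition 2.3.

Algorithm IMPROVE returns a feasible schedule, because $j\prec j'$ implies $C_j\le C_{j'}$ and hence $\lambda_s(j)\le\lambda_s(j')$. Deleting jobs from an optimal schedule shows that $\sum_i\mathrm{OPT}(V_i)\le\mathrm{OPT}$, so the proof of Lemma 2.4 applies unchanged. As in Theorem 2.5, $\lceil\log_2(p(J)/\epsilon)\rceil$ rounds give the ratio $1+51\epsilon$. Theorem 3.1 therefore follows from the next lemma.

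### 3.2. Bounded instances

As in [15], we guess constantly many left endpoints in order to dispose of the precedence constraints. A knapsack table does the rest.

**Lemma 3.2.** *For an interval order, a good schedule for a bounded instance $(U,L)$ can be found in polynomial time.*

*Proof.* Use the deadlines $t_1,\dots,t_\kappa$ of section 2.2, and round each $p_j$ down to a multiple $p'_j$ of $L/|U|$. Try all sequences $-\infty=\theta_0\le\theta_1\le\dots\le\theta_\kappa$ with entries in $\{-\infty\}\cup\{x_j\mid j\in U\}$. An assignment of a slot $h(j)\in\{1,\dots,\kappa\}$ to each $j\in U$ is *admissible* if

$$x_j\le\theta_{h(j)}\ \text{ and }\ \theta_{h(j)-1}\le y_j\quad\text{for all } j,\qquad\quad \sum_{j:\,h(j)\le h}p'_j\le t_h\quad\text{for all } h .$$

Process the jobs one at a time, allowing only the slots permitted by the first two inequalities. For each vector of rounded slot loads, keep an assignment of least cost $\sum_jw_jt_{h(j)}$. There are at most $(\delta|U|+1)^\kappa$ vectors, and the vector decides the third inequality. So a cheapest admissible assignment, over all sequences $\theta$, is found in polynomial time.

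Schedule its slots in increasing order, and order each slot consistently with $\prec$. This is feasible: if $h(j')<h(j)$, then $x_{j'}\le\theta_{h(j)-1}\le y_j$, so $j\not\prec j'$. The total rounding error is at most $L$, so $C_j\le t_{h(j)}+L$.

To bound the cost, let $C^*$ be the completion times in an optimal schedule for $U$. Let $h^*(j)$ be the first index $h$ with $C^*_j\le t_h$. Put $\theta_h=\max\{x_j\mid h^*(j)\le h\}$, where $\max\emptyset=-\infty$. If $y_j<\theta_{h^*(j)-1}$ held, then $j$ would be a predecessor of a job that completes strictly earlier, which is impossible. The other two conditions hold by definition, so $h^*$ is admissible.

Finally, $t_{h^*(j)}\le L+(1+\epsilon)C^*_j$. Our schedule therefore has value at most $(1+\epsilon)\mathrm{OPT}(U)+2L\,w(U)$. Its length is at most $\delta L$, so it is good. ∎
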